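\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dom}{\operatorname{Dom}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\pin}[2]{\langle #1,\,#2\rangle_{\mathbb P}}
\newcommand{\pn}[1]{\|#1\|_{\mathbb P}}

\title[A short proof of the singular-value gap bounds]
{A short proof of the singular-value gap bounds for empirical averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extending a theorem of Chatterjee, Xu \cite{xu} has bounded the variance of
empirical averages of a stationary Markov process from above and below by means
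of the \textit{singular-value gap} of its generator on a subspace of observables.
We obtain both bounds from one identity, for the covariance of a time integral
with an observable at its final time. Each bound takes one substitution and one
integration. The lower bound comes out stronger, with a better constant and a
smaller class of observables, and the global statement requires no inverse of
the generator. A few further lines give the optimal constant in the upper bound.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and motivation}
Throughout, $(X_t)_{t\ge0}$ is a time-homogeneous Markov process on an arbitrary
measurable space, started from an invariant probability measure $\mu$. Its
transition operators $P_t$ are contractions of the complex space $L^2(\mu)$,
whose inner product and norm we write as $\langle f,g\rangle=\int\bar fg\,d\mu$
and $\|\cdot\|$. We suppose that $(P_t)_{t\ge0}$ is strongly continuous and call
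its generator $L$. No reversibility is assumed. For $g$ in the space $L^2_0(\mu)$
of mean-zero functions, the \textit{empirical average} and its variance are
\[
  \mu_tg:=\frac1t\int_0^tg(X_s)\,ds,
  \qquad
  \Var_\mu(\mu_tg)=\E_\mu|\mu_tg|^2 .
\]

How large must $t$ be for this variance to be small for all $g$ of norm one?
By \cite{chatterjee} for finite chains and \cite{xu} in the present setting, the
relevant time scale is the reciprocal of the \textit{singular-value gap}
\[
  \gamma:=\inf\{\|Lf\|:\ f\in L^2_0(\mu)\cap\Dom(L),\ \|f\|=1\}.
\]
The purpose of this note is to give a simpler proof of the main theorem of
\cite{xu}, which makes this statement precise for each subspace of observables.

\subsection{Main results}
Fix a subspace $V\subset L^2_0(\mu)$, which need be neither closed nor
invariant, and put
\[
  \gamma_V:=\inf\{\|Lf\|:\ f\in V\cap\Dom(L),\ \|f\|=1\},
  \qquad
  U:=L(V\cap\Dom(L)).
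\]
Invariance of $\mu$ gives $U\subset L^2_0(\mu)$. For a subspace
$W\subset L^2_0(\mu)$, write
\[
  \Delta_t^W:=\sup_{g\in W,\ \|g\|=1}\sqrt{\Var_\mu(\mu_tg)},
  \qquad
  \Delta_t:=\Delta_t^{L^2_0(\mu)} .
\]
An empty supremum is $0$ and an empty infimum is $\infty$, so the following
theorem is trivial when $V\cap\Dom(L)=\{0\}$.

\begin{theorem}\label{local}
If $\gamma_V>0$, then for every $t>0$,
\[
  \textup{(i)}\quad \Delta_t^U\le\frac{2}{\sqrt{t\gamma_V}},
  \qquad\qquad
  \textup{(ii)}\quad \sup_{s\in[t,2t]}\Delta_s^V\ge\frac{1}{\frac32t\gamma_V+1}.
\]
\end{theorem}

Theorem 1 of \cite{xu} consists of (i) and the inequality
\[
  \sup_{s\in[t,2t]}\Delta_s^{U+V}\ge\frac{1}{\frac32t\gamma_V+3},
\]
which follows from (ii) because $V\subset U+V$. Likewise, the next statement
contains Corollary 1 of \cite{xu}.

\begin{corollary}\label{global}
If $\gamma>0$, then for every $t>0$,
\[
  \textup{(i)}\quad \Delta_t\le\frac{2}{\sqrt{t\gamma}},
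  \qquad\qquad
  \textup{(ii)}\quad \sup_{s\in[t,2t]}\Delta_s\ge\frac{1}{\frac32t\gamma+1}.
\]
\end{corollary}

We also settle two points left open in \cite{xu}. Section 2.1.2 there suggests
that the lower bound may not need observables from $V$ in addition to those from
$U$. Theorem \ref{local} shows that $U$ can be dropped, and Example
\ref{rotation} shows that $V$ cannot. Remark 2 there reports finding no proof of
the bound $\Delta_t^2\le2/(t\gamma)$, which is asserted in
\cite[Section 3]{lifts}. We prove it in Theorem \ref{optimal}.

\subsubsection{Outline}
Section \ref{proofs} opens with the identity \eqref{key}, from which Theorem
\ref{local} is deduced in section \ref{local section}. Section
\ref{global section} proves Corollary \ref{global}. The optimal constant and the
examples are in section \ref{sharp section}, on which the earlier proofs do not
depend.

\subsection{Related literature}
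The model for these bounds, including the use of a dyadic time window, is
Theorem 1.2 of Chatterjee \cite{chatterjee}. Xu's proof builds on his. It
conditions on the \emph{initial} state, and so works with the Ces\`aro means
$A_tg=t^{-1}\int_0^tP_sg\,ds$. Two propositions bound their worst-case norms, and
each is then transferred to the variance, by a double-integral formula in one
case and Jensen's inequality in the other. For the lower bound, a test function
$f$ is split into two parts, one controlled by averages of $f$ and the other by
averages of $Lf$; this is the origin of $U+V$. The global statement is reached by
constructing $L^{-1}$ from a norm limit of resolvents \cite[Lemma 2]{xu}.

Our simplification is to pair the time integral with an observable at the
\emph{final} time. That pairing is at once the derivative of the variance and a
quantity which the variance controls by Cauchy--Schwarz. It therefore serves for
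both bounds, and the Ces\`aro propositions, the transfer steps, the splitting of
$f$ and the second averaged observable are no longer needed. Two ingredients are
inherited from \cite{chatterjee,xu}: the upper bound is their telescoping estimate
in differential form, and the lower bound still uses a near-minimizer of $\|Lf\|$
and an integration over $[t,2t]$.

In the global case we avoid $L^{-1}$ by applying the gap inequality to a
finite-time expectation, and we claim no novelty for that step. Huang and Li
\cite[Lemma 3.1 and Proposition 3.2]{huang-li} use the same device for
exponential moments of bounded observables. The resulting estimate
\eqref{finite time} also appears in Theorem 7 of Eberle and L\"orler
\cite{relaxation}, which compares $\gamma^{-1}$ with the relaxation time of
$A_t$. That theorem does not cover subspaces or the lower bound on every dyadic
window.

\section{One covariance identity gives both bounds}\label{proofs}

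For random variables, write $\pin YZ:=\E_\mu[\bar YZ]$, with norm $\pn{\cdot}$.
Conditioning on the path up to time $r$ and using $X_r\sim\mu$ gives
\begin{equation}\label{cov}
  \pin{g(X_r)}{h(X_s)}=\langle g,P_{s-r}h\rangle,
  \qquad 0\le r\le s,\quad g,h\in L^2(\mu).
\end{equation}
In particular $\pn{g(X_s)-g(X_r)}^2=2\Re\langle g,g-P_{s-r}g\rangle$, so
$s\mapsto g(X_s)$ is continuous in $L^2(\mathbb P_\mu)$. Hence
\[
  I_sg:=\int_0^sg(X_r)\,dr=s\,\mu_sg
\]
is a $C^1$ curve in $L^2(\mathbb P_\mu)$ with derivative $g(X_s)$. (For a jointly
measurable process this is also the pathwise integral.)

From semigroup theory we need only the fundamental theorem of calculus
\cite[Lemma II.1.3]{engel-nagel}: for $f\in\Dom(L)$ and $g\in L^2(\mu)$, the
function $\int_0^sP_rg\,dr$ belongs to $\Dom(L)$, and
\begin{equation}\label{ftc}
  \int_0^sP_rLf\,dr=P_sf-f,
  \qquad
  L\int_0^sP_rg\,dr=P_sg-g .
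\end{equation}

\begin{lemma}[Covariance with the final time]
For $g,h\in L^2(\mu)$, $f\in\Dom(L)$ and $s\ge0$,
\begin{align}
  \pin{I_sg}{h(X_s)}&=\int_0^s\langle g,P_rh\rangle\,dr,\label{endpoint}\\
  \pin{I_sg}{Lf(X_s)}&=\langle g,P_sf-f\rangle.\label{key}
\end{align}
\end{lemma}

\begin{proof}
Integrate \eqref{cov} over $r\in[0,s]$. Then take $h=Lf$ and use \eqref{ftc}.
\end{proof}

\subsection{Local singular-value gap}\label{local section}
The two parts of Theorem \ref{local} come from the choices $g=Lf$ and $g=f$ in
\eqref{key}.

\begin{proof}[Proof of the upper bound in Theorem \ref{local}]
A unit vector $g\in U$ has the form $g=Lf$ with $\|f\|\le1/\gamma_V$. By
\eqref{key},
\begin{equation}\label{derivative}
  \frac{d}{ds}\pn{I_sg}^2
  =2\Re\pin{I_sg}{g(X_s)}
  =2\Re\langle g,P_sf-f\rangle .
\end{equation}
The right side is at most $4/\gamma_V$, so
$t^2\Var_\mu(\mu_tg)=\pn{I_tg}^2\le4t/\gamma_V$.
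\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{local}]
Let $M$ be the supremum in (ii), and let $f\in V\cap\Dom(L)$ be a unit vector.
Then $\pn{I_sf}\le Ms$ for $s\in[t,2t]$, and
$\pn{I_{2t}f-I_tf}=\pn{I_tf}\le Mt$ by stationarity. For $g=f$, the right side of
\eqref{key} is $\pin{f(X_0)}{f(X_s)}-1$. Integrating over $[t,2t]$ and applying
Cauchy--Schwarz, we get
\[
  t=\pin{f(X_0)}{I_{2t}f-I_tf}-\int_t^{2t}\pin{I_sf}{Lf(X_s)}\,ds
  \le Mt+\tfrac32Mt^2\|Lf\| .
\]
Take the infimum over $f$.
\end{proof}

\subsection{Global singular-value gap}\label{global section}

\begin{proof}[Proof of Corollary \ref{global}]
Part (ii) is Theorem \ref{local}(ii) for $V=L^2_0(\mu)$. For (i), let
$g\in L^2_0(\mu)$. The function $\int_0^sP_rg\,dr$ has mean zero, so the
definition of $\gamma$ and \eqref{ftc} give
\begin{equation}\label{finite time}
  \Big\|\int_0^sP_rg\,dr\Big\|\le\frac{\|P_sg-g\|}{\gamma}\le\frac{2\|g\|}{\gamma}.
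\end{equation}
By \eqref{endpoint} with $h=g$, the derivative of $\pn{I_sg}^2$ is therefore at
most $4\|g\|^2/\gamma$. Integrate over $[0,t]$.
\end{proof}

\subsection{Sharpness of the bounds}\label{sharp section}
The additive constant $1$ in the lower bounds cannot be reduced: let
$t\downarrow0$ and note that $\Delta_s\le1$. The upper bounds on the variance can
be halved by looking at a time where $s\Var_\mu(\mu_sg)$ is largest.

\begin{theorem}[Optimal upper bound]\label{optimal}
For $f\in\Dom(L)$, $g=Lf$ and $t>0$,
\[
  \Var_\mu(\mu_tg)\le\frac2t\,\|f\|\,\|g\| .
\]
Consequently $(\Delta_t^U)^2\le2/(t\gamma_V)$ if $\gamma_V>0$, and
$\Delta_t^2\le2/(t\gamma)$ if $\gamma>0$.
\end{theorem}

\begin{proof}
The function $H(s):=\pn{I_sg}^2/s$ is $C^1$ on $(0,\infty)$ and satisfies
$0\le H(s)\le s\|g\|^2$. It therefore attains its maximum over $(0,t]$ at some
point $u$, and $H'(u)\ge0$. Expanding the square,
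\[
  \pn{I_ug-u\,g(X_u)}^2=u^2\big(\|g\|^2-H'(u)\big)\le u^2\|g\|^2 .
\]
Identity \eqref{derivative} holds whenever $g=Lf$. Integrating it and using
\eqref{endpoint} with $h=f$,
\[
  uH(u)=2\Re\int_0^u\langle g,P_sf-f\rangle\,ds
  =2\Re\pin{I_ug-u\,g(X_u)}{f(X_u)}
  \le2u\|f\|\,\|g\| .
\]
Since $t\Var_\mu(\mu_tg)=H(t)\le H(u)$, this proves the first claim, and with it
the bound on $\Delta_t^U$.

For the global bound, take $V=L^2_0(\mu)$. The linear map $g\mapsto\mu_tg$ is a
contraction into $L^2(\mathbb P_\mu)$, so it suffices to show that $U$ is dense
in $L^2_0(\mu)$. We argue by orthogonality, as in the classical proof of the mean
ergodic theorem. Let $h\in L^2_0(\mu)$ be orthogonal to $U$. By \eqref{ftc},
$P_rh-h\in U$, so $\langle h,P_rh\rangle=\|h\|^2$ for all $r$. Then
\eqref{finite time} gives $s\|h\|^2\le2\|h\|^2/\gamma$ for all $s$, and $h=0$.
\end{proof}

\begin{example}[The constant $2$ is optimal]
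This example is taken from \cite[Section 2.3]{xu}. Suppose that the state is
resampled from a nontrivial measure $\mu$ at rate $q$. On $L^2_0(\mu)$ we have
$P_s=e^{-qs}$ and $\gamma=q$. Integrating \eqref{derivative} with $f=-g/q$ gives
\[
  t\gamma\,\Delta_t^2=2-\frac{2(1-e^{-qt})}{qt}\longrightarrow2
  \qquad(t\to\infty).
\]
\end{example}

\begin{example}[There is no lower bound on $U$ alone]\label{rotation}
Let $X_s=X_0+s$ on $\mathbb R/2\pi\mathbb Z$, with $\mu$ uniform, so that
$L=\partial_\theta$. For $k\ge1$, the function $e_k(\theta)=e^{ik\theta}$
satisfies $|\mu_se_k|\le\min\{1,2/(ks)\}$. Given an integer $N\ge2$, let $V$ be
spanned by $f=e_1+N^{-1}e_{N^2}$. Then $U$ is spanned by $Lf=i(e_1+Ne_{N^2})$,
and $\gamma_V=N$. Take $t=1/N$, so that $t\gamma_V=1$. For every $s\ge t$,
\[
  \Delta_s^U\le\frac{1+2/(Ns)}{\sqrt{1+N^2}}\le\frac3N .
\]
Since $N$ is arbitrary, no positive function of $t\gamma_V$ is a general lower
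bound for $\sup_{s\in[t,2t]}\Delta_s^U$.
\end{example}

\end{document}
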